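\documentclass[]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\sprod}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\title{A Sharp Spectral Gap for Metropolis-Adjusted Hamiltonian Monte Carlo on Hilbert Spaces via Heated Velocities}
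\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns Metropolis-adjusted preconditioned Hamiltonian Monte Carlo (pHMC) on a Hilbert space. In its usual form, the algorithm has no spectral gap even for a linear potential. We remove this defect at no cost in gradient evaluations, by drawing the velocity from a slightly wider Gaussian and using the Cayley form of the integrator. For every potential with a Lipschitz gradient, the acceptance probability is then bounded below on the whole space, and the chain has a spectral gap if and only if the target satisfies a Poincar\'e inequality. For small step sizes the gap lies between $\lambda T^2/400$ and $7\lambda T^2$, where $\lambda$ is the optimal constant in that inequality and $T$ is the trajectory length. If $\lambda>0$, the lazy chain converges exponentially fast from every starting point. These results need no convexity, drift condition or higher derivatives.

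\textbf{Keywords and phrases:} spectral gap; Poincar\'e inequality; geometric ergodicity; Hamiltonian Monte Carlo; preconditioning; Metropolis--Hastings; Hilbert spaces; multimodal distributions.
\end{abstract}

\section{Introduction}

\subsection{Hamiltonian Monte Carlo}
Hamiltonian Monte Carlo (HMC), due to \citet{duane}, samples from a probability measure that is known up to a constant. One iteration draws a Gaussian velocity and follows a Hamiltonian flow for a time $T$, using an integrator with step size $h$. The end point is accepted with a probability determined by the energy error.

\subsection{Preconditioned HMC}
Our targets have the form
\begin{equation}\label{eq:target}
\dif\pi(q)\propto\exp(-\Phi(q))\dif\pi_0(q),\qquad \pi_0=\mathcal N(0,C),
\end{equation}
on a Hilbert space $\HH$. Posteriors in Bayesian inverse problems and laws of diffusion bridges are typical examples. The preconditioned HMC algorithm (pHMC) of \citet{beskos} treats the Gaussian part exactly and is defined on $\HH$ itself. Its purpose is to converge at a speed that does not depend on how finely $\HH$ is discretized. Proving rates of convergence was left open in that paper.

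\subsection{Exact, Adjusted and Heated HMC}
In \emph{exact} pHMC the flow is computed without error and nothing is rejected. A computer runs \emph{adjusted} pHMC, and the two differ in the tails of $\pi$. A trajectory that starts far out begins almost at rest and ends with a large velocity. Its energy error is small relative to that velocity but large in absolute terms. If the error has the wrong sign, the chain gets stuck. This destroys the spectral gap at every step size, already for linear $\Phi$ (Proposition~\ref{prop:nogap}).

We draw the velocity from the Gaussian proportional to $\exp(\varepsilon\norm{v}^2)\dif\pi_0(v)$, with $\varepsilon$ of order $h$, and call the result \emph{heated} pHMC. The Metropolis ratio then gains the factor
\[
\exp\bigl(\varepsilon\norm{v_{\rm final}}^2-\varepsilon\norm{v_{\rm initial}}^2\bigr).
\]
For the Cayley form of the integrator, we show that the energy error is controlled by these two velocities alone, wherever the trajectory lies. The new factor therefore pays for the error of any trajectory that accelerates strongly. The invariant measure is still exactly $\pi$.

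\subsection{Convexity of the Potential}
In place of convexity we use the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\lambda\Var_\pi(f)\le\int\norm{C^{1/2}\D f}^2\dif\pi .
\end{equation}
The best constant $\lambda$ is the spectral gap of the preconditioned Langevin diffusion. The condition $\lambda>0$ allows many modes. It follows from the drift condition used in earlier work on exact pHMC (Proposition~\ref{prop:drift}), and we will see that it cannot be weakened.

\subsection{Prior Work}
Exact pHMC was shown to be geometrically ergodic by \citet{twoscale} and \citet{ghm}, assuming a Lipschitz gradient and a drift condition. The latter paper names the discretized algorithm as the remaining challenge. The work closest to ours is \citet{pidstrigach}, which builds on \citet{bez}. It assumes an analogue of strong convexity and bounded derivatives of orders two to four. It proves that two copies of adjusted pHMC in a ball of radius $R$ approach each other in one step if $h\lesssim R^{-2}$. This does not give geometric convergence at a fixed step size, and the multimodal case is posed there as a problem.

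For other algorithms on Hilbert spaces, \citet{hsv} proved a spectral gap for preconditioned Crank--Nicolson, taking a lower bound on the acceptance probability as a hypothesis; see also \citet{kimrao}. \citet{eberle} obtained contraction on balls for the Metropolis-adjusted Langevin algorithm (MALA).

In finite dimensions, geometric ergodicity of adjusted HMC is known if inward moves are assumed to be accepted in the tails \citep{livingstone}, or under conditions on the potential at infinity that ensure this \citep{dms}. For strongly log-concave targets, \citet{liutong} and \citet{qin} prove spectral gaps for MALA, the latter with a random step size. The accelerated mixing bounds of \citet{resonance} and \citet{oberdoerster} apply from warm starts or on sets of high probability.

\subsection{Placement of this Work}
We determine the spectral gap of heated pHMC, up to universal constants when $h$ is small, for every potential with a Lipschitz gradient (Theorem~\ref{thm:gap}). We deduce convergence from every starting point (Theorem~\ref{thm:point}). In the convex setting of \citet{pidstrigach}, we obtain a Wasserstein contraction on the whole space (Theorem~\ref{thm:convex}). With a truncated force, a spectral gap also holds for the double-well potential considered there (Proposition~\ref{prop:poly}). To our knowledge, these are the first spectral gaps for a Metropolis-adjusted HMC algorithm on a Hilbert space, and Theorem~\ref{thm:gap} is new in finite dimensions as well.

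Several ingredients have a history. Using different Hamiltonians for the dynamics and the acceptance step goes back to \citet{duane}. The benefit of wide proposals is classical for independence samplers \citep{mengersen}, and the effect of the velocity law on ergodicity was studied by \citet{kinetic}. Our integrator is a reparametrized Cayley splitting \citep{korol}; see also \citet{geometric}. Shifting the velocity to cancel a displacement is the idea behind the couplings of \citet{bez}, \citet{twoscale} and \citet{ghm}. Our gradient estimate is of the type introduced by \citet{hm}, and \citet{monmarche} combined gradient estimates with functional inequalities for exact HMC. The new ingredients are the position-free bound on the energy error and its use to control rejections.

\section{Preliminaries}

\subsection{Assumptions}
Let $(\HH,\sprod{\cdot}{\cdot})$ be a separable Hilbert space, of finite or infinite dimension, and let $C$ be an injective trace-class covariance operator. Coordinates always refer to an eigenbasis of $C$.

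\begin{assumption}\label{ass:lip}
The potential $\Phi$ is Fr\'echet differentiable, $e^{-\Phi}\in L^1(\pi_0)$, and for some $L>0$
\[
\norm{\D\Phi(q)-\D\Phi(q')}\le L\norm{q-q'}\qquad\text{for all }q,q'\in\HH .
\]
\end{assumption}

Our bounds depend on $L$ and $C$ through a stiffness and an effective dimension,
\[
\Lambda=L\norm{C},\qquad d_*=L\tr C .
\]

\begin{assumption}\label{ass:T}
The trajectory length is $T=nh$ with $n\in\mathbb N$, and $(1+\Lambda)T^2\le 1/100$.
\end{assumption}

Some restriction of this kind is needed, since the flow of a Gaussian target can be periodic. Both assumptions are in force unless we say otherwise.

\begin{remark}
\citet{beskos} and \citet{pidstrigach} impose the Lipschitz condition on a Sobolev-like space $\HH^l$ of full measure. That setting is included by taking $\HH=\HH^l$ and letting $C$ be the covariance of $\pi_0$ on this space. The vector field $C\D\Phi$ does not change.
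\end{remark}

We write $|z|=\norm{C^{-1/2}z}$ for the Cameron--Martin norm, and set
\[
g(q)=C\D\Phi(q),\qquad F(q)=q+g(q).
\]
Then
\begin{equation}\label{eq:norms}
\norm{z}\le\norm{C}^{1/2}|z|,\qquad |g(q)-g(q')|\le L\norm{C}^{1/2}\norm{q-q'},
\end{equation}
so $g$ is $\Lambda$-Lipschitz in both norms. We also use that for $v\sim\mathcal N(0,\Sigma)$,
\begin{equation}\label{eq:expmoment}
\E\, e^{t\norm{v}^2}=\det(1-2t\Sigma)^{-1/2}\le e^{2t\tr\Sigma}\qquad\text{if }0\le t\norm{\Sigma}\le1/4 .
\end{equation}

\subsection{Preconditioned Hamiltonian Monte Carlo Algorithm}

\subsubsection{The Integrator}
The preconditioned dynamics are $\dot q=v$, $\dot v=-F(q)$. With $\tau=\tan(h/2)$, one step $(q',v')=\psi_h(q,v)$ consists of a kick, a rotation and a second kick:
\[
v^+=v-\tau g(q),\quad q'=\cos(h)q+\sin(h)v^+,\quad v'=-\sin(h)q+\cos(h)v^+-\tau g(q').
\]
The usual integrator has $h/2$ in place of $\tau$. The half-angle formulas give
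\begin{equation}\label{eq:step}
q'-q=\tau(v+v')+\tau^2\bigl(g(q')-g(q)\bigr),\qquad v'-v=-\tau\bigl(F(q)+F(q')\bigr).
\end{equation}
The iterates $(q_i,v_i)=\psi_h^i(q,v)$ satisfy
\begin{equation}\label{eq:duhamel}
q_i=\cos(ih)q+\sin(ih)v-\sum_{j<i}\omega_{ij}\,g(q_j),\qquad \sum_{j<i}\omega_{ij}=1-\cos(ih),
\end{equation}
with nonnegative weights $\omega_{i0}=\tau\sin(ih)$ and $\omega_{ij}=2\tau\sin((i-j)h)$ for $j\ge1$.

\subsubsection{Acceptance Probability}
The energy error of one step is
\begin{equation}\label{eq:e}
\begin{aligned}
e_h(q,v)={}&\Phi(q')-\Phi(q)-\tfrac12\sprod{\D\Phi(q)+\D\Phi(q')}{q'-q}\\
&-\tfrac{\tau}{2}\sprod{\D\Phi(q')-\D\Phi(q)}{v'-v}.
\end{aligned}
\end{equation}
In finite dimensions this equals the increment of $\Phi(q)+\frac12|q|^2+\frac12|v|^2$. The first line is the error of the trapezoidal rule.

The heated velocity law is
\[
\nu=\mathcal N(0,C_\varepsilon),\qquad C_\varepsilon=C(1-2\varepsilon C)^{-1},\qquad \varepsilon=2LhT .
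\]
Since $2\varepsilon\norm{C}\le1/25$, we have $C\le C_\varepsilon\le\frac{25}{24}C$ and $\dif\nu\propto e^{\varepsilon\norm{v}^2}\dif\pi_0$. We define
\begin{equation}\label{eq:DH}
\Delta H(q,v)=\sum_{i=0}^{n-1}e_h(q_i,v_i)+\varepsilon\bigl(\norm{v}^2-\norm{v_n}^2\bigr),\qquad \alpha=\min\{1,e^{-\Delta H}\}.
\end{equation}

\subsection{Statement of the Algorithm}
Algorithm~\ref{alg} describes one transition, and we denote its kernel by $P$. Like adjusted pHMC, it uses $n$ new gradients per transition.

\begin{algorithm}[ht]
\caption{Heated pHMC}\label{alg}
\begin{algorithmic}[1]
\REQUIRE state $q\in\HH$, step size $h$, number of steps $n$, Lipschitz constant $L$
\STATE Draw $v\sim\mathcal N(0,C_\varepsilon)$, where $\varepsilon=2LhT$ and $T=nh$
\STATE Compute $(q_n,v_n)=\psi_h^n(q,v)$, and $\alpha(q,v)$ from \eqref{eq:DH}
\RETURN $q_n$ with probability $\alpha(q,v)$, and $q$ otherwise
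\end{algorithmic}
\end{algorithm}

\section{Convergence of Heated pHMC}

\subsection{Notation}
The step size enters our bounds through
\[
\delta=hTd_* .
\]
The symbol $\E$ denotes expectation over $v\sim\nu$ unless other randomness is specified, and $\norm{\cdot}_2$ is the norm of $L^2(\pi)$. We set
\[
\cA f(q)=\E[\alpha f(q_n)],\qquad \bar\alpha=\cA1,\qquad \Gamma f(q)=\E\bigl[\alpha\,(f(q_n)-f(q))^2\bigr].
\]
Thus $Pf=\cA f+(1-\bar\alpha)f$. The lazy kernel is $\bar P=(I+P)/2$.

For a bounded Lipschitz function $f$ on $\HH$, let
\[
|\nabla f|(q)=\limsup_{|z|\to0}\frac{|f(q+z)-f(q)|}{|z|}.
\]
A \emph{cylinder function} is a smooth function of finitely many coordinates which is bounded and has a bounded gradient. For such a function, $|\nabla f|=\norm{C^{1/2}\D f}$. Let $\lambda\ge0$ be the largest constant for which \eqref{eq:poincare} holds on cylinder functions.

The inequality $\lambda\Var_\pi(f)\le\int|\nabla f|^2\dif\pi$ then holds for all bounded Lipschitz $f$. Indeed, $|\nabla f|$ dominates the norm of the Gaussian Sobolev gradient of $f$. Conditioning on finitely many coordinates under $\pi_0$ and mollifying approximates $f$ and this gradient boundedly and in measure \citep[Chapter~5]{bogachev}.

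The conditional density of one standardized coordinate given the others has a $(1+\Lambda)$-Lipschitz logarithmic derivative. By the Cram\'er--Rao inequality its variance is at least $1/(1+\Lambda)$. Hence
\begin{equation}\label{eq:lambda}
\lambda\le1+\Lambda,\qquad \lambda T^2\le1/100 .
\end{equation}

\subsection{Reversibility of Heated pHMC}

\begin{proposition}\label{prop:rev}
For $0<s\le h$ and measurable $G\ge0$,
\begin{equation}\label{eq:cov}
\int (G\circ\psi_s)\,e^{-e_s}\dif(\pi\otimes\pi_0)=\int G\dif(\pi\otimes\pi_0).
\end{equation}
The kernels $\cA$ and $P$ are symmetric with respect to $\pi$.
\end{proposition}

\begin{proof}
The rotation preserves $\pi_0\otimes\pi_0$. For fixed position, each kick translates the velocity by a Cameron--Martin vector. Two applications of the Cameron--Martin formula give \eqref{eq:cov} with $e_s$ replaced by
\[
\Phi(q')-\Phi(q)-\tau\sprod{\D\Phi(q)}{v}-\tau\sprod{\D\Phi(q')}{v'}+\tfrac{\tau^2}{2}\bigl(|g(q)|^2-|g(q')|^2\bigr),
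\]
where $\tau=\tan(s/2)$. Inserting the first identity of \eqref{eq:step} into \eqref{eq:e} yields the same expression.

Let $\Pi=\pi\otimes\nu$ and $\iota(q,v)=(q_n,-v_n)$. The integrator is time-reversible, so $\iota$ is an involution, and $\Delta H\circ\iota=-\Delta H$ by \eqref{eq:e}. Iterating \eqref{eq:cov} and including the density of $\nu$ gives $\int(G\circ\iota)e^{-\Delta H}\dif\Pi=\int G\dif\Pi$. Since $\alpha=(\alpha\circ\iota)e^{-\Delta H}$, the measure $\alpha\,\Pi$ is invariant under $\iota$. This proves the symmetry.
\end{proof}

Consequently
\[
\cD(f):=\Bigl(\int\Gamma f\dif\pi\Bigr)^{1/2}=\Bigl(2\int f\,(I-P)f\dif\pi\Bigr)^{1/2}
\]
is a seminorm with $\cD(f)\le2\norm{f}_2$. The spectral gap of $P$ is
\[
\Gap(P)=\inf\Bigl\{\frac{\cD(f)^2}{2\Var_\pi(f)}: f\in L^2(\pi)\text{ not constant}\Bigr\}.
\]

\subsection{Acceptance, Spectral Gap and Contraction}
Our first result is that the chain cannot get stuck anywhere.

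\begin{theorem}\label{thm:acc}
For all $q,v\in\HH$,
\[
\alpha(q,v)\ge\beta(v):=\exp\bigl(-3LhT\norm{v}^2\bigr),\qquad\text{and}\qquad \bar\alpha(q)\ge\E\beta\ge e^{-4\delta}.
\]
\end{theorem}

The main theorem compares the chain with the Langevin diffusion in both directions.

\begin{theorem}\label{thm:gap}
\begin{enumerate}[(i)]
\item For every step size,
\[
\frac{e^{-8\delta}}{32\,(1+4T\sqrt{d_*})^2}\,\lambda T^2\le\Gap(P)\le6e^{17\delta}\,\lambda T^2 .
\]
In particular, $P$ has a spectral gap if and only if $\pi$ satisfies a Poincar\'e inequality.
\item There is a universal $c>0$ such that, if $hT\le c\,(1+d_*)^{-1.01}$, then
\[
\frac{\lambda T^2}{400}\le\Gap(P)\le7\lambda T^2 .
\]
\end{enumerate}
\end{theorem}

A spectral gap gives $\norm{\bar P^kf-\pi(f)}_2\le e^{-k\Gap(P)/2}\norm{f}_2$. In infinite dimensions, a chain started at a point can remain singular to $\pi$ forever, so such starts need a separate argument. Let $\mathcal W_b$ be the Wasserstein distance for the metric $\min\{1,\norm{x-y}\}$.

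\begin{theorem}\label{thm:point}
Suppose $\lambda>0$. For every step size there is a constant $K$ such that for all $x\in\HH$ and $k\ge0$,
\[
\mathcal W_b\bigl(\bar P^k(x,\cdot),\pi\bigr)\le Ke^{K\norm{x}^2}e^{-\kappa k},\qquad \kappa=\frac{\kappa_1\kappa_2}{\kappa_1+\kappa_2+4\delta},
\]
where $\kappa_1=e^{-4\delta}T^2/6$ and $\kappa_2=\Gap(P)/2$. In particular, $\pi$ is the only invariant probability measure of $P$.
\end{theorem}

If $h$ is as in Theorem~\ref{thm:gap}(ii) and $\delta\le T^2$, then $\kappa$ is at least a universal multiple of $\min\{1,\lambda\}T^2$.

Under the convexity condition of \citet{pidstrigach}, each step contracts the usual Wasserstein distance $\mathcal W^1$, with no restriction to a ball.

\begin{theorem}\label{thm:convex}
Suppose that $\D^2\Phi$ exists and is $M$-Lipschitz in operator norm, that
\[
\sprod{x-y}{F(x)-F(y)}\ge\zeta\norm{x-y}^2\qquad\text{for all }x,y\in\HH,
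\]
and that $(1+\Lambda)^2T^2\le\zeta$. There is a universal $c>0$ such that, if $\delta+MhT^2(\tr C)^{3/2}\le c\,\zeta T^2$, then
\[
\mathcal W^1(\mu P,\mu'P)\le\Bigl(1-\frac{\zeta T^2}{20}\Bigr)\mathcal W^1(\mu,\mu')
\]
for all probability measures $\mu,\mu'$ with finite first moments.
\end{theorem}

\subsection{Proofs}
We work on $\HH$ throughout. Two deterministic lemmas control the energy error and its variation. They lead to a gradient estimate for $P$, from which the convergence results follow.

\subsubsection{The Energy Error}
The first lemma allows unequal steps, which we need for the upper bound on the gap.

\begin{lemma}\label{lem:traj}
Let $(q_i,v_i)=\psi_{h_i}(q_{i-1},v_{i-1})$ for $1\le i\le k$, where $0<h_i\le h$ and $\sum h_i\le T$. Put $V=\max_{0\le i\le k}\norm{v_i}$ and $V_0=\max\{\norm{v_0},\norm{v_k}\}$. Then
\[
\norm{q_i-q_{i-1}}\le1.01\,h_iV,\qquad V\le1.02\,V_0,\qquad \sum_i\norm{v_i-v_{i-1}}\le2.1\,V,
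\]
and
\[
\sum_i|e_{h_i}(q_{i-1},v_{i-1})|\le LhT\,V_0^2 .
\]
\end{lemma}

\begin{proof}
Let $\tau_i=\tan(h_i/2)$. Assumption~\ref{ass:T} gives $2\tau_i\le1.001h_i$ and $\tau_i^2\Lambda\le0.003$. By \eqref{eq:step}, $(1-\tau_i^2\Lambda)\norm{q_i-q_{i-1}}\le2\tau_iV$, which is the first claim.

It follows that $\norm{F(q_i)-F(q_0)}\le1.01(1+\Lambda)TV$. So by \eqref{eq:step},
\[
v_i-v_{i-1}=-2\tau_iF(q_0)+r_i,\qquad \sum_i\norm{r_i}\le0.011\,V .
\]
Put $s_i=\sum_{j\le i}\tau_j/\sum_{j\le k}\tau_j$. The term $F(q_0)$ cancels in
\[
v_i-(1-s_i)v_0-s_iv_k=(1-s_i)\sum_{j\le i}r_j-s_i\sum_{j>i}r_j .
\]
Hence $V\le V_0+0.011V$, which is the second claim. The third follows from $\sum_i2\tau_i\norm{F(q_0)}\le\norm{v_k-v_0}+0.011V$.

Finally, the function $\varphi(s)=\sprod{\D\Phi(q+s(q'-q))}{q'-q}$ has Lipschitz constant at most $L\norm{q'-q}^2$. The first line of \eqref{eq:e} equals $\int_0^1(\frac12-s)\varphi'(s)\dif s$. Therefore
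\[
|e_{h_i}|\le\frac L4\norm{q_i-q_{i-1}}^2+\frac{\tau_iL}{2}\norm{q_i-q_{i-1}}\,2V\le0.77\,Lh_i^2V^2 .
\]
Summing, with $\sum h_i^2\le hT$, proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
By Lemma~\ref{lem:traj} and the choice of $\varepsilon$,
\begin{equation}\label{eq:key}
\begin{aligned}
\Delta H&\le LhT\bigl(\max\{\norm{v}^2,\norm{v_n}^2\}+2\norm{v}^2-2\norm{v_n}^2\bigr)\\
&\le LhT\bigl(3\norm{v}^2-\norm{v_n}^2\bigr).
\end{aligned}
\end{equation}
Thus $\alpha\ge\beta$. By Jensen's inequality, $\E\beta\ge\exp(-3LhT\tr C_\varepsilon)\ge e^{-4\delta}$.
\end{proof}

The first line of \eqref{eq:key} is negative when $\norm{v_n}^2>2\norm{v}^2$. So a rejection is possible only if the initial velocity controls the whole trajectory:
\begin{equation}\label{eq:slow}
\Delta H(q,v)\ge0\quad\Longrightarrow\quad V\le1.45\norm{v}.
\end{equation}

Next we compare the trajectories from $(q,v)$ and $(q+z,v+w)$. A tilde marks quantities belonging to the second one. We write
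\[
z_i=\tilde q_i-q_i,\qquad w_i=\tilde v_i-v_i,\qquad b_i=\D\Phi(\tilde q_i)-\D\Phi(q_i),\qquad \rho=\norm{z}+T\norm{w}.
\]

\begin{lemma}\label{lem:diff}
We have
\begin{equation}\label{eq:z}
\max_i\norm{z_i}\le1.01\rho,\qquad \norm{z_n-\cos(T)z-\sin(T)w}\le\rho/100 .
\end{equation}
The same holds with $|\cdot|$ in place of $\norm{\cdot}$, also in the definition of $\rho$. Moreover,
\begin{equation}\label{eq:dDH}
|\Delta\tilde H-\Delta H|\le12\,LTV\rho+O\bigl((1+V)\rho^2\bigr),
\end{equation}
with an implied constant independent of $q,v,z,w$. If $\D^2\Phi$ is $M$-Lipschitz, then $12LTV$ can be replaced by $10LhV+MhTV^2$.
\end{lemma}

\begin{proof}
By \eqref{eq:duhamel}, in either norm, $z_i$ differs from $\cos(ih)z+\sin(ih)w$ by at most $\Lambda T^2/2\le1/200$ times the largest norm of the $z_j$. This proves \eqref{eq:z}. By \eqref{eq:step} it follows that
\[
\norm{w_{i+1}-w_i}\le1.02\,h(1+\Lambda)\rho,\qquad \norm{w_n}\le1.02\,\rho/T .
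\]
We estimate the change in the three parts of $\Delta H$, omitting the quadratic remainders.

For step $i$, the first line of \eqref{eq:e} changes by
\[
\tfrac12\sprod{\D\Phi(q_{i+1})-\D\Phi(q_i)}{z_i+z_{i+1}}-\tfrac12\sprod{b_i+b_{i+1}}{q_{i+1}-q_i}.
\]
By Lemma~\ref{lem:traj}, these terms sum to at most $2.05\,LTV\rho$ in absolute value. If $\D^2\Phi$ is Lipschitz, we may replace $b_j$ by $\D^2\Phi(q_j)z_j$. By symmetry of the Hessian, the display then becomes
\[
\tfrac12\sum_{j=i,i+1}\sprod{\D\Phi(q_{i+1})-\D\Phi(q_i)-\D^2\Phi(q_j)(q_{i+1}-q_i)}{z_j},
\]
and the sum over $i$ is at most $MhTV^2\rho$.

The second line of \eqref{eq:e} changes in total by at most
\[
\frac\tau2\sum_i\Bigl(2.02\,L\rho\,\norm{v_{i+1}-v_i}+L\norm{q_{i+1}-q_i}\norm{w_{i+1}-w_i}\Bigr)\le1.1\,LhV\rho .
\]
The heating term in \eqref{eq:DH} changes by at most $2\varepsilon V(\norm{w}+\norm{w_n})\le8.1\,LhV\rho$. Adding the three bounds and using $h\le T$ proves the claims.
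\end{proof}

\subsubsection{A Gradient Estimate}
Call a continuous function $a(q,v)$ a \emph{weight with modulus} $\sigma\in L^2(\nu)$ if
\[
0\le a\le\alpha,\qquad \limsup_{\rho\to0}\frac{|a(q+z,v+w)-a(q,v)|}{\rho}\le\sigma(v)\,a(q,v),
\]
and if, for fixed $q$ and $\rho\le1$, these quotients are bounded by a polynomial in $\norm{v}$. The point is that $\sigma$ does not depend on $q$.

Where $\Delta H<0$, the function $\alpha$ is locally constant. Elsewhere we can combine \eqref{eq:slow} and \eqref{eq:dDH}. Also, $V$ grows at most linearly in $\norm{v}$ for fixed $q$. Together with a direct computation for $\beta$, this shows that
\begin{equation}\label{eq:moduli}
\alpha\text{ has modulus }18LT\norm{v},\qquad \beta\text{ has modulus }6Lh\norm{v}.
\end{equation}
For a weight $a$, define
\[
P_af(q)=f(q)+\E\bigl[a\,(f(q_n)-f(q))\bigr].
\]
Then $P=P_\alpha$. We also use the kernel $S=P_\beta$, which need not preserve $\pi$.

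\begin{lemma}\label{lem:grad}
Let $a$ be a weight with modulus $\sigma$ and let $f$ be bounded and Lipschitz. Then $P_af$ is bounded and Lipschitz, and at every $q$,
\[
|\nabla P_af|\le\frac1{50}\cA|\nabla f|+(1-\E a)|\nabla f|+\Bigl(\frac1T+2\norm{C}^{1/2}\norm{\sigma}_{L^2(\nu)}\Bigr)(\Gamma f)^{1/2}.
\]
\end{lemma}

\begin{proof}
For $|w|<\infty$, let $Z_w(v)$ be the Cameron--Martin density with $\E\,G(v)=\E[Z_w\,G(v+w)]$. Since $C_\varepsilon\ge C$,
\begin{equation}\label{eq:Z}
\E(Z_w-1)^2\le e^{|w|^2}-1,\qquad \E Z_w^{-3}\le e^{6|w|^2}.
\end{equation}
Shifting the velocity by $w$ in $P_af(q+z)$ gives the identity
\begin{equation}\label{eq:four}
\begin{aligned}
P_af(q+z)-P_af(q)={}&\E\bigl[\tilde a\,(f(\tilde q_n)-f(q_n))\bigr]\\
&+(1-\E\tilde a)\,(f(q+z)-f(q))\\
&+\E\bigl[(\tilde a-a)(f(q_n)-f(q))\bigr]\\
&+\E\bigl[(Z_w-1)\,\tilde a\,(f(\tilde q_n)-f(q+z))\bigr].
\end{aligned}
\end{equation}
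We will divide by the size of $z$ and let $z\to0$. The polynomial bound in the definition of a weight justifies the reverse Fatou lemma.

First take $w=0$. Then the pointwise Lipschitz constant of $P_af$ is everywhere at most $1.01\Lip(f)+2\norm{f}_\infty\E\sigma$. Restricting to line segments shows that $P_af$ is Lipschitz.

Now take $|z|\to0$ and $w=-\cot(T)z$. Then $|w|\le|z|/T$ and $\rho\le2\norm{C}^{1/2}|z|$, and Lemma~\ref{lem:diff} gives $|z_n|\le|z|/50$. After division by $|z|$, the first two terms of \eqref{eq:four} give the first two terms of the claim. By Cauchy--Schwarz and $a^2\le\alpha$, the third contributes at most $2\norm{C}^{1/2}\norm{\sigma}_{L^2(\nu)}(\Gamma f)^{1/2}$. By \eqref{eq:Z}, the fourth contributes at most $T^{-1}(\Gamma f)^{1/2}$.
\end{proof}

We now take norms in $L^2(\pi)$. Put
\[
\cG(f)=T\,\bigl\lVert|\nabla f|\bigr\rVert_2,\qquad a_0=e^{-4\delta},\qquad \chi=1+4T\sqrt{d_*}.
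\]

\begin{lemma}\label{lem:L2}
For bounded Lipschitz $f$,
\begin{align}
\cG(Pf)&\le(1-a_0/2)\,\cG(f)+\chi\,\cD(f),\label{eq:I}\\
\cG(Sf)&\le\tfrac14\cG(f)+2\cD(f)\qquad\text{if }\delta\le1/20,\label{eq:II}\\
\norm{Pf-Sf}_2&\le2\sqrt\delta\,\cD(f).\label{eq:III}
\end{align}
\end{lemma}

\begin{proof}
A nonnegative $\pi$-symmetric kernel $Q$ has $L^2$ norm at most $\sup Q1$, by Cauchy--Schwarz. For $Q=\frac1{50}\cA+(1-\bar\alpha)I$, Theorem~\ref{thm:acc} gives $Q1\le1-a_0/2$. For $\sigma=18LT\norm{v}$,
\[
2T\norm{C}^{1/2}\norm{\sigma}_{L^2(\nu)}\le37\,T^2\sqrt{\Lambda d_*}\le4T\sqrt{d_*}.
\]
So Lemma~\ref{lem:grad} gives \eqref{eq:I}. For $\sigma=6Lh\norm{v}$, the same quantity is at most $13\sqrt{\Lambda hT\delta}\le1$. Since $1-\E\beta\le4\delta$ and $\frac1{50}+\frac15\le\frac14$, we get \eqref{eq:II}. Finally, $0\le\alpha-\beta\le\alpha$ implies $(Pf-Sf)^2\le\E[\alpha-\beta]\,\Gamma f\le4\delta\,\Gamma f$.
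\end{proof}

\subsubsection{The Spectral Gap}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:gap}]
We may assume $\lambda>0$. Let $f\ne0$ be bounded and Lipschitz with $\pi(f)=0$. Let $1-\gamma$ be the largest point in the support of its spectral measure with respect to $P$. Such functions are dense among centred functions in $L^2(\pi)$, so it suffices to bound $\gamma$ from below.

\emph{Part (i).} By \eqref{eq:lambda}, we may assume $\gamma\le a_0/4$. Put $f_k=\bar P^kf/\norm{\bar P^kf}_2$. The spectral measure of $f_k$ converges to the point mass at $\theta:=1-\gamma$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:limits}
\norm{\bar Pf_k}_2\to1-\gamma/2,\qquad \norm{P^jf_k}_2\to\theta^j,\qquad \cD(P^jf_k)\to\theta^j\sqrt{2\gamma}.
\end{equation}
By \eqref{eq:I},
\[
\norm{\bar Pf_k}_2\,\cG(f_{k+1})\le(1-a_0/4)\,\cG(f_k)+\tfrac12\chi\,\cD(f_k).
\]
Since $(1-\gamma/2)-(1-a_0/4)\ge a_0/8$, this recursion gives
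\begin{equation}\label{eq:apriori}
\limsup_{k\to\infty}\cG(f_k)\le\frac{4\chi}{a_0}\sqrt{2\gamma}.
\end{equation}
The Poincar\'e inequality says that $\cG(f_k)\ge T\sqrt\lambda$. Thus $\gamma\ge a_0^2\lambda T^2/(32\chi^2)$.

\emph{Part (ii).} The factor $\chi$ comes from the roughness of $\alpha$. We remove it by applying the smoother kernel $S$ a logarithmic number of times.

Suppose that $\gamma<\lambda T^2/400$, so that $\theta\ge1-1/40000$. Let $m=\lceil\log_3\chi\rceil$. Then $1\le m\le2+\log(1+d_*)$ and $\theta^{2m}\ge e^{-m/10^4}$. The hypothesis gives $\delta\le c(1+d_*)^{-0.01}$. So for a small universal $c$,
\begin{equation}\label{eq:small}
\delta\le1/200\qquad\text{and}\qquad 8m\sqrt\delta\le\theta^m .
\end{equation}
In particular $\gamma\le a_0/4$, and \eqref{eq:apriori} applies.

Write $S^j-P^j=\sum_{i<j}P^{j-1-i}(S-P)S^i$. Since $P$ is a contraction of $L^2(\pi)$, \eqref{eq:III} gives
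\begin{equation}\label{eq:tele}
\norm{S^jf_k-P^jf_k}_2\le2\sqrt\delta\sum_{i<j}\cD(S^if_k).
\end{equation}
Let $D_j=\limsup_k\cD(S^jf_k)$, so that $D_0=\sqrt{2\gamma}$. From \eqref{eq:limits}, \eqref{eq:tele} and $\cD\le2\norm{\cdot}_2$ we obtain
\[
D_j\le\theta^jD_0+4\sqrt\delta\sum_{i<j}D_i .
\]
By induction and \eqref{eq:small}, $D_j\le2\theta^jD_0$ for $j\le m$. Then \eqref{eq:tele} gives
\[
\limsup_k\norm{S^mf_k-P^mf_k}_2\le\tfrac12\theta^mD_0 .
\]
Next we iterate \eqref{eq:II}. Using \eqref{eq:apriori}, $4/a_0\le5$, $\chi\le3^m$ and $\theta\ge3/4$, we find
\[
\limsup_k\cG(S^mf_k)\le5\chi4^{-m}D_0+4D_0\sum_{j<m}4^{-(m-1-j)}\theta^j\le13\,\theta^mD_0 .
\]
Finally, $P^mf_k$ is centred, so
\[
\norm{P^mf_k}_2\le\Var_\pi(S^mf_k)^{1/2}+\norm{S^mf_k-P^mf_k}_2 .
\]
We apply the Poincar\'e inequality to $S^mf_k$ and let $k\to\infty$. This gives
\[
\theta^m\le\theta^mD_0\Bigl(\frac{13}{T\sqrt\lambda}+\frac12\Bigr)\le\frac{14\,\theta^m\sqrt{2\gamma}}{T\sqrt\lambda}.
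\]
Hence $\gamma\ge\lambda T^2/392$, a contradiction.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:gap}]
Let $f$ be a cylinder function, and put $J=f(q_n)-f(q)$ and $B=\{\norm{v}^2\le4\tr C\}$.

\emph{Large velocities.} Fix $q$ and let $G=\alpha J^2$. We integrate by parts along the vector field $v\mapsto Cv$:
\[
\E\bigl[\bigl(\sprod{v}{(1-2\varepsilon C)v}-\tr C\bigr)G\bigr]=\E[\partial_{Cv}G].
\]
Since $G$ is locally Lipschitz, this can be done in finitely many coordinates, passing to the limit after the following estimates. By \eqref{eq:moduli} and Lemma~\ref{lem:diff},
\[
|\partial_{Cv}\alpha|\le18\Lambda T^2\norm{v}^2\alpha\le0.18\norm{v}^2\alpha,\qquad
|\partial_{Cv}J|\le1.01\,T\norm{C}^{1/2}\norm{v}\,|\nabla f|(q_n).
\]
The second bound implies
\[
2\alpha|J\,\partial_{Cv}J|\le0.28\norm{v}^2G+4T^2\norm{C}\,\alpha\,|\nabla f|^2(q_n).
\]
As $\sprod{v}{(1-2\varepsilon C)v}\ge0.96\norm{v}^2$, we conclude that
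\[
\E\bigl[\bigl(\tfrac12\norm{v}^2-\tr C\bigr)G\bigr]\le4T^2\norm{C}\,\cA|\nabla f|^2 .
\]
The factor in front of $G$ is at least $\tr C$ outside $B$ and at least $-\tr C$ on $B$. Dividing by $\tr C\ge\norm{C}$ gives
\begin{equation}\label{eq:large}
\Gamma f\le2\,\E[J^2\mathbf 1_B]+4T^2\cA|\nabla f|^2 .
\end{equation}

\emph{Moderate velocities.} Now let $(q,v)\sim\pi\otimes\nu$. For $t=ih+s\le T$ with $0<s\le h$, define $(q(t),v(t))=\psi_s(q_i,v_i)$. Differentiating $q(t)=\cos(s)q_i+\sin(s)v_i-(1-\cos s)g(q_i)$ gives
\[
\dot q(t)=v(t)+\tan(s/2)\bigl(g(q(t))-g(q_i)\bigr).
\]
On $B$, Lemma~\ref{lem:traj} bounds the energy error accumulated up to time $t$ by $4\delta+LhT\norm{v(t)}^2$. By that lemma and \eqref{eq:norms}, the same quantity bounds $|\dot q(t)-v(t)|^2$. Also $\mathrm d\nu/\mathrm d\pi_0\le e^{8\delta}$ on $B$. Iterating \eqref{eq:cov}, we therefore get
\begin{align*}
&\E\bigl[\sprod{\D f(q(t))}{\dot q(t)}^2\mathbf 1_B\bigr]\\
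&\qquad\le2e^{12\delta}\int\Bigl(\sprod{\D f(q)}{v}^2+|\nabla f|^2(q)\bigl(4\delta+LhT\norm{v}^2\bigr)\Bigr)e^{LhT\norm{v}^2}\dif(\pi\otimes\pi_0).
\end{align*}
The measure $e^{LhT\norm{v}^2}\dif\pi_0$ has mass at most $e^{2\delta}$ by \eqref{eq:expmoment}. After normalization it is a centred Gaussian with covariance at most $2C$. So the right-hand side is at most
\[
e^{14\delta}(4+12\delta)\int|\nabla f|^2\dif\pi\le4e^{17\delta}\int|\nabla f|^2\dif\pi .
\]
Since $J=\int_0^T\sprod{\D f(q(t))}{\dot q(t)}\dif t$, it follows that $\E[J^2\mathbf 1_B]\le4e^{17\delta}\cG(f)^2$.

Integrating \eqref{eq:large} now gives $\cD(f)^2\le12e^{17\delta}\cG(f)^2$. Taking the infimum over $f$ proves the upper bound in (i). For $\delta\le1/200$ we have $6e^{17\delta}\le7$, which gives the upper bound in (ii).
\end{proof}

\subsubsection{Convergence from Every Starting Point}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
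Here $K$ denotes constants that depend only on $\Phi$, $L$, $C$, $h$ and $T$.

\emph{Step 1: a contracting shift.} As in \citet{twoscale} and \citet{ghm}, we shift only finitely many modes. Let $R$ be a projection onto finitely many coordinates with $L\norm{(1-R)C}\le1/100$. Define an equivalent norm and a shift by
\[
\norm{z}_*=\norm{(1-R)z}+T^2\norm{Rz},\qquad w(z)=-\cot(T)Rz .
\]
Then $|w(z)|\le K\norm{z}_*$, and $\norm{Cb}_*\le\norm{b}/(50L)$ for all $b\in\HH$. With $w=w(z)$, \eqref{eq:z} gives $\norm{b_j}\le2.02L\norm{z}$. Hence by \eqref{eq:duhamel}, for all $q,v,z\in\HH$,
\begin{equation}\label{eq:star}
\norm{z_n}_*\le\cos(T)\norm{(1-R)z}+0.03\,T^2\norm{z}\le(1-T^2/3)\norm{z}_* .
\end{equation}
Using this shift in \eqref{eq:four}, we obtain for the Lipschitz constant in the new norm
\[
\Lip_*(Pf)\le(1-a_0T^2/3)\Lip_*(f)+K\norm{f}_\infty .
\]
Fix $f$ with $\norm{f}_\infty\le1$ and $\Lip(f)\le1$, and put $\varphi=|\bar P^lf-\pi(f)|$. Then, for all $l\ge0$,
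\begin{equation}\label{eq:phi}
\Lip_*(\varphi)\le K,\qquad \norm{\varphi}_2\le e^{-\kappa_2l}.
\end{equation}

\emph{Step 2: a change of measure.} Let $(X'_j,Y'_j)$ start at $(x,y)$ and follow the proposals without ever rejecting. In step $j$, the first component uses an independent velocity $\xi_j\sim\nu$. The second uses $\tilde\xi_j=\xi_j+u_j$, where $u_j=w(Y'_{j-1}-X'_{j-1})$. By \eqref{eq:star},
\[
|u_j|\le K(1-T^2/3)^j\norm{x-y}.
\]
Put $Z=\prod_{i\le j}Z_{u_i}(\xi_i)$ and $W=\prod_{i\le j}\beta(\tilde\xi_i)$. After reweighting by $Z$, the velocities $\tilde\xi_1,\dots,\tilde\xi_j$ are independent with law $\nu$. Hence $\beta\le\alpha$, \eqref{eq:expmoment} and \eqref{eq:Z} give, in this order,
\[
\E[ZW\varphi(Y'_j)^2]\le P^j\varphi^2(y),\qquad \E[ZW^{-2}]\le e^{13\delta j},\qquad \E Z^{-3}\le e^{K\norm{x-y}^2}.
\]
H\"older's inequality with exponents $2,4,4$ yields
\begin{equation}\label{eq:harnack}
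\E\,\varphi(Y'_j)\le e^{K\norm{x-y}^2}e^{4\delta j}\bigl(P^j\varphi^2(y)\bigr)^{1/2}.
\end{equation}

\emph{Step 3: rejections.} Let $X_m$ be the chain with kernel $\bar P$ started at $x$. Let $Y_m$ start at $y$ and move, with the shifted velocity, exactly when the first chain moves. A move has conditional probability at least $a_0/2$. So \eqref{eq:star} gives
\[
\E\norm{X_m-Y_m}_*\le e^{-\kappa_1m}\norm{x-y}_* .
\]
The kernel of $(X_m,Y_m)$ is dominated by one half of the kernel of $(X'_j,Y'_j)$ plus $(\frac12+2\delta)I$. Therefore
\[
\bar P^m\varphi(x)\le Ke^{-\kappa_1m}\norm{x-y}+\sum_{j=0}^m\binom mj2^{-j}\bigl(\tfrac12+2\delta\bigr)^{m-j}\,\E\,\varphi(Y'_j).
\]
We insert \eqref{eq:harnack} and average over $y$ in the unit ball with respect to $\pi$. This ball has positive measure, and $\int(P^j\varphi^2)^{1/2}\dif\pi\le\norm{\varphi}_2$. With \eqref{eq:phi} and $\frac12e^{4\delta}+\frac12+2\delta\le e^{4\delta}$, we get
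\[
|\bar P^{m+l}f(x)-\pi(f)|\le Ke^{K\norm{x}^2}\bigl(e^{-\kappa_1m}+e^{4\delta m-\kappa_2l}\bigr).
\]
Choose $m=\lfloor k\kappa_2/(\kappa_1+\kappa_2+4\delta)\rfloor$ and $l=k-m$. Kantorovich duality gives the stated bound. Uniqueness of the invariant measure follows by dominated convergence.
\end{proof}

\subsubsection{Contraction in the Convex Case}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
We use the synchronous coupling $w=0$. By \eqref{eq:duhamel} and \eqref{eq:z},
\[
z_i-z=-\sum_{j<i}\omega_{ij}(z+Cb_j),\qquad \norm{z_i-z}\le0.51(1+\Lambda)T^2\norm{z}.
\]
Comparing $z+Cb_j$ with $F(q_j+z)-F(q_j)$ gives
\[
\sprod{z}{z+Cb_j}\ge\zeta\norm{z}^2-\Lambda\norm{z_j-z}\norm{z}\ge0.49\,\zeta\norm{z}^2 .
\]
Since $1-\cos T\ge0.49T^2$, we obtain $\norm{z_n}^2\le(1-0.48\zeta T^2+0.27\zeta T^2)\norm{z}^2$. Hence $\norm{z_n}\le(1-\zeta T^2/10)\norm{z}$.

Let $f$ be bounded and $1$-Lipschitz, and consider \eqref{eq:four} with $a=\alpha$ and $w=0$. The fourth term vanishes. As $z\to0$, only velocities with $\Delta H\ge0$ contribute to the third term. For these, \eqref{eq:slow} gives $\norm{q_n-q}\le1.5T\norm{v}$. By the last statement of Lemma~\ref{lem:diff},
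\[
\Lip(Pf)\le1-\frac{a_0\zeta T^2}{10}+1.5\,T\,\E\bigl[15Lh\norm{v}^2+3MhT\norm{v}^3\bigr].
\]
The last term is at most a universal multiple of $\delta+MhT^2(\tr C)^{3/2}$. For small $c$ it is at most $\zeta T^2/40$. Also $a_0\ge3/4$, because $\zeta\le1+\Lambda$ implies $\delta\le c/100$. Thus $\Lip(Pf)\le1-\zeta T^2/20$, and Kantorovich duality completes the proof.
\end{proof}

\section{Examples}

\subsection{Linear and Quadratic Potentials}
We first show that the algorithm has to be changed, and that changing the kick alone is not enough. The mechanism is the one identified by \citet{rt}.

\begin{proposition}\label{prop:nogap}
Let $T=nh\in(0,\pi)$ be arbitrary, and draw the velocity from $\pi_0$.
\begin{enumerate}[(i)]
\item Let $\Phi(q)=\sprod{b}{q}$ with $b\ne0$. Then the usual adjusted pHMC, with kicks of size $h/2$, has no spectral gap.
\item Let $\Phi(q)=-x^2/4$, where $x$ is the first coordinate of $q$, scaled to have variance one under $\pi_0$. Then Algorithm~\ref{alg} with $\varepsilon=0$ has no spectral gap.
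\end{enumerate}
\end{proposition}

\begin{proof}
Testing with the indicator of a set $B$ with $0<\pi(B)\le\frac12$ shows that the gap is at most $2\sup_B\bar\alpha$.

(i) The usual integrator is $\psi_h$ for the potential $s\Phi$, where $s=h/(2\tau)<1$. The error \eqref{eq:e} vanishes for linear potentials. Hence the energy error for the target is $(1-s)(\Phi(q_n)-\Phi(q))$. By \eqref{eq:duhamel},
\[
\Phi(q_n)-\Phi(q)=-(1-\cos T)\bigl(\Phi(q)+s\sprod{b}{Cb}\bigr)+\sin(T)\sprod{b}{v}.
\]
So $\bar\alpha\to0$ uniformly on $\{\Phi\le-r\}$ as $r\to\infty$.

(ii) The trapezoidal rule is exact here, so \eqref{eq:step} and \eqref{eq:e} give $\Delta H=\tau^2(x_0^2-x_n^2)/8$. Solving the linear recursion shows that $x_n-\cos(n\vartheta)x_0$ depends only on $v$, where $\vartheta\in(0,h)$ is defined by $2\cos\vartheta=1+\cos h$. Since $|\cos(n\vartheta)|<1$, we have $\bar\alpha\to0$ uniformly on $\{|x_0|\ge r\}$.
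\end{proof}

Part (i) covers the first experiment of \citet{pidstrigach}, in which $\Phi(q)=\int_0^1q(s)\dif s$.

\subsection{Multimodal Potentials}
If $\Phi$ is the sum of a continuous convex function and a bounded function with oscillation $b$, then $\lambda\ge e^{-b}$. This follows from the log-concavity of marginals and the variance inequality in \citet{bl}, followed by a comparison of densities. The drift condition of \citet{ghm} also suffices, by the Lyapunov argument of \citet{bbcg}.

\begin{proposition}\label{prop:drift}
If $\sprod{q}{F(q)}\ge\zeta\norm{q}^2-b$ for some $\zeta>0$, $b\ge0$ and all $q$, then $\lambda>0$. Hence heated pHMC has a spectral gap at every step size, and Theorem~\ref{thm:point} applies.
\end{proposition}

\begin{proof}
For Lipschitz $f$ with bounded support, Gaussian integration by parts along $q\mapsto Cq$ gives
\[
\int\bigl(\sprod{q}{F(q)}-\tr C\bigr)f^2\dif\pi\le2\norm{C}^{1/2}\int\norm{q}\,|f|\,|\nabla f|\dif\pi .
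\]
By Young's inequality,
\[
\int\norm{q}^2f^2\dif\pi\le K\int\bigl(f^2+|\nabla f|^2\bigr)\dif\pi,
\]
where $K$ depends only on $\zeta$, $b$ and $\tr C$. A cutoff extends this to cylinder functions. For the ball $B=\{\norm{q}^2\le2K\}$ it implies
\[
\int f^2\dif\pi\le2\int_Bf^2\dif\pi+\int|\nabla f|^2\dif\pi .
\]
Since $B$ is convex, $\pi_0(\cdot\mid B)$ satisfies \eqref{eq:poincare} with constant one. Since $\Phi$ is bounded on $B$, the measure $\pi(\cdot\mid B)$ satisfies it with constant $e^{-\operatorname{osc}_B\Phi}$. Subtracting from $f$ its mean on $B$ gives $\lambda^{-1}\le1+2e^{\operatorname{osc}_B\Phi}$.
\end{proof}

This bound on $\lambda$ holds for all spectral truncations of $\pi$, and truncation does not increase $\Lambda$ or $d_*$. So the spectral gap is bounded below uniformly in the discretization.

\subsection{The Double-Well Potential}
A potential $\Theta$ of faster than quadratic growth can be handled by using a truncation $\Phi$ of it in the integrator.

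\begin{proposition}\label{prop:poly}
Let $\Theta\in C^1(\HH)$. Suppose that for some continuous seminorm $[\,\cdot\,]$ and some $p\ge2$,
\[
\bigl|\Theta(q)-[q]^p\bigr|+\norm{\D\Theta(q)}\le K(1+[q])^{p-1},
\]
and that $\dif\pi_\Theta\propto e^{-\Theta}\dif\pi_0$ satisfies a Poincar\'e inequality. Let $\Phi$ have a bounded, $L$-Lipschitz gradient, and let Assumption~\ref{ass:T} hold. Run Algorithm~\ref{alg} with $\Delta H$ replaced by
\[
\Delta H'=\Delta H+(\Theta-\Phi)(q_n)-(\Theta-\Phi)(q).
\]
Then the chain is reversible with respect to $\pi_\Theta$ and has a spectral gap.
\end{proposition}

\begin{proof}
Reversibility follows as in Proposition~\ref{prop:rev}. Since $g$ is bounded, \eqref{eq:duhamel} gives $[q_n]\le\cos(T)[q]+K(1+\norm{v})$. Lemma~\ref{lem:traj} gives $|\Phi(q_n)-\Phi(q)|\le K(\norm{v}+\norm{v_n})$. Together with \eqref{eq:key} and Young's inequality, these imply
\[
\Delta H'\le K(1+\norm{v})^p-c\bigl([q]^p+\norm{v_n}^2\bigr)
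\]
for some $c>0$. So the mean acceptance probability is at least some $a_0>0$, uniformly in $q$.

Moreover, on $\{\Delta H'\ge0\}$ the quantities $[q]$, $[q_n]$ and $V$ are bounded by a polynomial in $\norm{v}$ alone. By Lemma~\ref{lem:diff} and the bound on $\D\Theta$, the new acceptance probability is a weight with polynomial modulus. Lemma~\ref{lem:grad} therefore gives \eqref{eq:I} in $L^2(\pi_\Theta)$, with this $a_0$ and some finite $\chi$. The argument leading to \eqref{eq:apriori} bounds the gap below by $\min\{a_0/4,\,a_0^2\lambda T^2/(32\chi^2)\}$, where $\lambda$ is the constant in \eqref{eq:poincare} for $\pi_\Theta$.
\end{proof}

Let $\pi_0$ be the Brownian bridge measure on the Sobolev space $\HH=\HH^l$ with $\frac14<l<\frac12$, so that $\HH\subset L^4([0,1])$. The double-well potential
\[
\Theta(q)=\frac\gamma2\int_0^1\Bigl(q(s)^2-\frac14\Bigr)^2\dif s
\]
is a convex function plus a bounded one. It satisfies the hypotheses with $p=4$ and $[q]=(\gamma/2)^{1/4}\norm{q}_{L^4}$. For $\Phi$ one may continue the integrand linearly outside a large interval. We obtain a spectral gap for every $\gamma>0$. This includes the values $\gamma>40$, for which the synchronously coupled chains of \citet{pidstrigach} were not observed to converge.

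\subsection{Finite Dimensions and Cost}
Every density proportional to $e^{-U}$ on $\mathbb R^d$ with an $\ell$-Lipschitz gradient $\nabla U$ is covered. Take $C=I/\ell$ and $\Phi=U-\ell\norm{\cdot}^2/2$, so that $\Lambda=2$ and $d_*=2d$. The positions then obey the ordinary leapfrog recursion
\[
q_{i+1}-2q_i+q_{i-1}=-2(1-\cos h)\,\nabla U(q_i)/\ell .
\]

In general, the number of gradient evaluations per relaxation time is $n/\Gap(P)$. For $h=T$ and $T^{-2}=100(1+d_*)$, Theorem~\ref{thm:gap}(i) bounds it by $O((1+d_*)/\lambda)$. For the longest admissible trajectories, part (ii) gives $O((1+d_*)^{1.01}/\lambda)$. These bounds do not show that long trajectories save work. For strongly log-concave targets on $\mathbb R^d$, a better dependence on $d$ is available for other algorithms; see \citet{qin}.

\subsection{Conclusion}
With slightly heated velocities, Metropolis-adjusted pHMC has a spectral gap exactly when the Langevin diffusion has one, for every potential with a Lipschitz gradient. For small step sizes, the ratio of the two gaps is $T^2$ up to universal constants. The method needs an upper bound on the Lipschitz constant, and our trajectories are limited by Assumption~\ref{ass:T}. It remains open whether more smoothness or a randomized time grid allows a much larger step size while keeping a global spectral gap of order $\lambda T^2$.

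\end{document}
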